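# How Random Must a ReLU Network Be? The Activation Entropy of a Piecewise Affine Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A random input gives a ReLU network a random activation pattern and makes it apply a random affine function. The law of the affine function depends only on the function computed, but the law of the pattern depends on the network. We determine, up to a universal constant, the least pattern entropy with which a given function can be computed exactly under a Gaussian input. It is the least entropy of the affine pieces in a decomposition of the function as a difference of convex functions. The constant does not depend on the dimension, the number of pieces or the covariance. Gaussian mixtures add at most three times the entropy of the mixing weights. In particular, every convex function with $m$ pieces has an exact network of polynomial size whose pattern is concentrated on polynomially many values, even though exponentially many patterns may be unavoidable.

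## 1 Introduction

Chaudhari and Moura [1] treat a ReLU network with Gaussian mixture inputs as a random affine function. They compute the probability of each activation pattern and search for a small set of patterns that carries most of the mass. Several patterns can give the same affine function [2], and recent information-theoretic work merges such patterns within a fixed network [3]. A different network for the same function may have a very different pattern distribution. We therefore ask:

*Among all ReLU networks that compute a given function exactly, how concentrated can the distribution of the activation pattern be?*

Earlier work on exact representations counts neurons [4, 5] or the pieces in a difference-of-convex decomposition [6], with no distribution on the inputs. The closest distributional results concern linear decision trees. Planar point location can be performed at a cost close to the entropy of the answer [7], and in fixed dimension one can compete with the best linear decision tree [8]. The general bounds for point location grow at least linearly with the dimension [9].

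For a maximum of $m$ affine functions, the theory of records [10] gives entropy about $\frac12\log^2m$ in every dimension. Threshold questions do better when the $m$ values are independent and identically distributed [11]. We need a bound for arbitrarily correlated pieces, whose differences may occur at many unrelated scales.

Write $H_{\rm act}(f)$ for the infimum of the pattern entropy over networks computing $f$. Write $D(f)$ for the infimum, over decompositions $f=g-h$ into convex functions, of the joint entropy of the active pieces of $g$ and $h$. We prove the following.

- For a mixture of Gaussian, or more generally log-concave, densities with mixing weights $\alpha$,
$$D(f)\le H_{\rm act}(f)\le 49\,D(f)+3H(\alpha).$$
For convex $f$, the quantity $D(f)$ is the entropy of the affine function applied (Proposition 4).
- If $g+h$ has $m$ pieces and the mixture has $K$ components, the bound for that decomposition is met within $\varepsilon$ by a network of polynomial size. A set of $(2mK/\varepsilon)^{O(1)}$ of its patterns carries probability $1-\varepsilon$, in every dimension (Proposition 3).
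- Without convexity, the two entropies can be exponentially far apart. Even with convexity, the exact support of the pattern can be exponentially large in every network (Section 6).

## 2 Background

A ReLU network with input $x\in\mathbb R^d$ computes
$$a_1=W_1x+b_1,\qquad a_\ell=W_\ell\,\mathrm{relu}(a_{\ell-1})+b_\ell\quad(2\le\ell\le L),$$
and outputs $a_L$. We take the output to be scalar and treat vector outputs in the Appendix. The *activation pattern* $\zeta$ lists the bits $\mathbf 1[a_{\ell,j}>0]$ for $\ell<L$. Once the bits of the earlier layers are fixed, $a_\ell$ is affine in $x$. The inputs with a given pattern therefore form a convex polyhedron, called an *activation region*.

Piecewise affine functions are continuous and have finitely many pieces. Logarithms are natural, and $H$ is Shannon entropy. The input has density
$$p=\sum_{k=1}^K\alpha_kp_k, \tag{1}$$
where each $p_k$ is a log-concave probability density and each $\alpha_k>0$. The Gaussian mixtures of [1] are a special case. We write $\kappa$ for the component from which $x$ was drawn, so that $H(\kappa)=H(\alpha)$.

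**Definition 1.** For a piecewise affine $f$, let $A_f$ be the affine function that agrees with $f$ near the random point $x$. It is defined almost surely. Set
$$H_{\rm act}(f)=\inf\{H(\zeta):\text{the network equals }f\text{ on all of }\mathbb R^d\},$$
$$D(f)=\inf\{H(A_g,A_h): f=g-h,\ \ g,h\text{ convex and piecewise affine}\}.$$

Both sets are nonempty [4, 6].

*Example*: Let $f(x)=\max_ix_i$ with $x\sim\mathcal N(0,I_m)$, so that $H(A_f)=\log m$. One neuron performs one comparison, since $\max(y,c)=y+\mathrm{relu}(c-y)$. If $m$ is a power of two, a balanced tournament has $m-1$ independent fair comparison bits, of total entropy $(m-1)\log2$. In a running maximum, the $j$th coordinate sets a record with probability $1/j$, independently over $j$ [10]. Those bits have entropy $(\frac12+o(1))\log^2m$. Both networks record comparisons that the function does not depend on.

Log-concavity enters our proofs only through the next lemma. Part (a) is a classical bound from reliability theory [12].

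**Lemma 1.** *Let $Y$, $G$ and $\tau$ be almost surely positive affine functions of a random vector with a log-concave density. Then:*

*(a) $P(Y\le t\,\mathbb EY)\le t$ for all $t>0$, and $\mathbb E|\log(Y/\mathbb EY)|\le2$;*

*(b) $P(G<\tau)^{1/2}\le6\,\mathbb E\big[\min(1,\tau/G)^{1/4}\big]$.*

*Proof.* (a) We may assume that $Y$ is not constant and that $t<1$. Marginals of log-concave functions are log-concave [13], so $\Lambda(y)=-\log P(Y>y)$ is convex. Also $\Lambda(0)=0$, and $\Lambda(Y)$ is a standard exponential variable. Jensen's inequality gives $\Lambda(\mathbb EY)\le1$. Hence $\Lambda(t\,\mathbb EY)\le t$ and $P(Y\le t\,\mathbb EY)\le1-e^{-t}\le t$. By this bound and Markov's inequality, each tail of $\log(Y/\mathbb EY)$ beyond distance $s$ has probability at most $e^{-s}$. Integrating gives the second claim.

(b) Put $a=\min(1,\mathbb E\tau/\mathbb EG)$ and $s=(\mathbb E\tau\,\mathbb EG)^{1/2}$. By (a) and Markov's inequality,
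$$P(G<\tau)\le P(G\le s)+P(\tau>s)\le2(\mathbb E\tau/\mathbb EG)^{1/2},$$
so $P(G<\tau)\le2\sqrt a$. The same two inequalities show that, with probability at least $1/2$, both $\tau\ge\mathbb E\tau/4$ and $G\le4\,\mathbb EG$. On that event $\min(1,\tau/G)\ge a/16$. The expectation in (b) is therefore at least $a^{1/4}/4$, and $4\sqrt2<6$. ∎

## 3 A Lower Bound from Convex Decompositions

The standard decomposition of a network into two convex functions [14] does not subdivide its activation regions. This gives the easy half of the characterization.

**Proposition 1.** *Every piecewise affine $f$ satisfies $H(A_f)\le D(f)\le H_{\rm act}(f)$. If $f$ is convex, then $D(f)=H(A_f)$.*

*Proof.* The first inequality follows from $A_f=A_g-A_h$. For convex $f$, taking $h=0$ gives equality.

Fix a network computing $f$. Call a function *admissible* if it equals $g-h$, where $g$ and $h$ are convex, piecewise affine, and affine on each activation region. Affine functions are admissible, and so are linear combinations of admissible functions. If a preactivation $a=g-h$ is admissible, then
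$$\mathrm{relu}(a)=\max(g,h)-h$$
is admissible, because the bit of that neuron decides which argument attains the maximum. By induction over the layers, $f$ is admissible. For the resulting decomposition, $(A_g,A_h)$ is almost surely a function of $\zeta$. Thus $D(f)\le H(\zeta)$. ∎

## 4 Locating the Active Piece

Let $\varphi=\max_{i\le m}\varphi_i$, where the $\varphi_i$ are distinct affine functions. Their values at $x$ are almost surely distinct. Let $I$ be the maximizing index and let $w_i=P(I=i)$. In this section we discard the indices with $w_i=0$. Our aim is to find $I$ by linear tests while learning little else about $x$.

### 4.1 An auction with adaptive precision

We run a sequence of descending auctions. In each round a price falls along a geometric grid until some piece beats the current leader by more than that price. The first such piece in a random order becomes the new leader. A coarse grid may select a loser whose identity is expensive to describe, whereas a fine grid makes the price expensive to describe. We balance the two costs by letting the next grid spacing be the probability that was forecast for the new leader.

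Let $\prec_0,\dots,\prec_{m-1}$ be independent random orders of the indices, independent of $(x,\kappa)$. Each sorts the indices by independent exponential clocks with rates $w_v$, a device familiar from channel simulation [15]. For a nonempty set $S$ of total weight $\rho$:

- its first element is $v\in S$ with probability $w_v/\rho$;
- an index $v\notin S$ precedes all of $S$ with probability $w_v/(w_v+\rho)$.

Put $\Theta=(I,\kappa)$. We keep a weight $u_r(\theta)$ for each pair $\theta=(i,k)$, and update the weights by the Soft-Bayes rule of [16].

> **Algorithm 1** (Auction)
>
> Let $V_0$ be the first index in $\prec_0$. Set $\eta_1=1$ and $u_1(i,k)=w_i\alpha_k$. For $r=1,2,\dots$:
>
> 1. Set $\Gamma_r=\varphi(x)-\varphi_{V_{r-1}}(x)$. If $\Gamma_r=0$, set $N=r-1$ and stop.
> 2. Let $n_r$ be the integer with $e^{n_r\eta_r}<\Gamma_r\le e^{(n_r+1)\eta_r}$. Set $\lambda_r=e^{n_r\eta_r}$.
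> 3. Set $S_r=\{v:\varphi_v(x)-\varphi_{V_{r-1}}(x)>\lambda_r\}$. Let $V_r$ be its first element in $\prec_r$.
> 4. With the forecasts $q_r^\theta$ of (2) below, set
> $$\eta_{r+1}=\sum_\theta u_r(\theta)\,q_r^\theta(V_r),\qquad u_{r+1}(\theta)=u_r(\theta)\,\frac{\eta_{r+1}+q_r^\theta(V_r)}{2\eta_{r+1}}.$$

When $r\le N$, let $F_r$ be the history consisting of $\prec_0,\dots,\prec_{r-1}$ and $V_0,\lambda_1,V_1,\dots,V_{r-1},\lambda_r$. It takes countably many values. The forecasts are
$$\pi_r^\theta(v)=P(v\in S_r\mid F_r,\Theta=\theta),\qquad
q_r^\theta(v)=\frac{\pi_r^\theta(v)}{\big(1+\sum_{v'\preceq_rv}\pi_r^\theta(v')\big)^2}. \tag{2}$$
We take $\pi_r^\theta=0$ if the conditioning event is null.

The inequality $b/(1+a+b)^2\le1/(1+a)-1/(1+a+b)$ for $a,b\ge0$ shows, by telescoping, that $\sum_vq_r^\theta(v)\le1$. The weights remain positive and sum to one. Since $\pi_r^\Theta(V_r)>0$ almost surely, we have $0<\eta_{r+1}\le1$.

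Each $S_r$ contains $I$, and each leader strictly beats the previous one. Hence $N\le m-1$ and $V_N=I$. We call
$$T=(\lambda_1,V_1,\dots,\lambda_N,V_N)$$
the *transcript*. The spacings, weights and forecasts depend on $x$ only through the transcript so far.

**Lemma 2.** *Given $(F_r,\Theta)$, the input has a log-concave density. The same holds if $\lambda_r$ is omitted from $F_r$.*

*Proof.* Fix the orders and $\Theta=(i,k)$. The event $I=i$ is given by linear inequalities. On this event $\Gamma_j=\varphi_i-\varphi_{V_{j-1}}$, so prescribing $\lambda_j$ imposes two linear inequalities. Prescribing $V_j$ says that $V_j\in S_j$ and that no earlier index lies in $S_j$, which are again linear inequalities. The conditional density is thus proportional to $p_k$ restricted to a convex set. ∎

### 4.2 The cost of the auction

We bound in turn the cost of the leaders, the cost of the prices and the number of rounds. Put
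$$s_r=\max\{q_r^\Theta(V_r),\ \eta_{r+1}\}.$$
A small $s_r$ means that the new leader was unexpected even given $\Theta$. The next lemma charges this surprise to the elimination of near competitors.

**Lemma 3.** *The variable $Y_1=w_I\,13^{-N}\prod_{r=1}^Ns_r^{-1/4}$ satisfies $\mathbb EY_1\le1$.*

*Proof.* Define the gaps $G_v=\varphi(x)-\varphi_v(x)$. Set $\tau_r=\Gamma_r-\lambda_r$ for $r\le N$, and $\tau_{N+1}=0$. Then $S_r=\{v:G_v<\tau_r\}$ and
$$0<\tau_r\le(1-e^{-\eta_r})\Gamma_r\le\eta_r\Gamma_r.$$
Since $\Gamma_{r+1}=G_{V_r}<\tau_r$, it follows that $\tau_{r+1}\le\eta_{r+1}\tau_r$.

Consider the potential
$$Z(t)=w_I+\sum_{v\ne I}w_v\min(1,t/G_v)^{1/4},$$
which lies between $Z(0)=w_I$ and $1$. Fix $r$, work on the event $N\ge r$, and let $\rho$ be the total weight of $S_r$. Separating the indices inside and outside $S_r$ gives
$$Z(\tau_{r+1})\le\rho+\eta_{r+1}^{1/4}Z(\tau_r).$$
Write $q=q_r^\Theta$ and $\pi=\pi_r^\Theta$. By the definition of $s_r$,
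$$s_r^{-1/4}Z(\tau_{r+1})\le\rho\,q(V_r)^{-1/4}+Z(\tau_r). \tag{3}$$

By (2) and the arithmetic–geometric mean inequality,
$$2q(V_r)^{-1/4}\le\pi(V_r)^{-1/2}+1+\sum_{v\preceq_rV_r}\pi(v).$$
Multiply by $\rho$ and average over $\prec_r$, holding $x$, $\kappa$ and $F_r$ fixed. We have $\pi(V_r)\le1$, and every index preceding $V_r$ lies outside $S_r$. The two properties of the random order therefore bound the average by
$$\sum_{v\in S_r}w_v\pi(v)^{-1/2}+2\rho+\sum_vw_v\pi(v).$$
Let $\mathbb E_r$ denote expectation given $(F_r,\Theta)$. Under this conditioning, $v\in S_r$ has probability $\pi(v)$. Hence
$$\mathbb E_r\big[\rho\,q(V_r)^{-1/4}\big]\le\frac12\sum_vw_v\big(\pi(v)^{1/2}+3\pi(v)\big)\le2\sum_vw_v\pi(v)^{1/2}. \tag{4}$$

Under the same conditioning, $\tau_r$ and the gaps $G_v$ with $v\ne I$ are almost surely positive affine functions of $x$. Lemmas 1(b) and 2 give
$$\pi(v)^{1/2}\le6\,\mathbb E_r\big[\min(1,\tau_r/G_v)^{1/4}\big]\qquad(v\ne I),$$
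while $\pi(I)=1$. The right side of (4) is thus at most $12\,\mathbb E_rZ(\tau_r)$. With (3), this yields
$$\mathbb E_r\big[s_r^{-1/4}Z(\tau_{r+1})\big]\le13\,\mathbb E_rZ(\tau_r). \tag{5}$$

Let $M_r=13^{-r}Z(\tau_{r+1})\prod_{j\le r}s_j^{-1/4}$ for $r\le N$, and let $M_r=M_N$ afterwards. The factors $s_1,\dots,s_{r-1}$ are determined by $(F_r,\Theta)$, so (5) implies $\mathbb EM_r\le\mathbb EM_{r-1}$. Finally, $M_0\le1$ and $M_m=Y_1$. ∎

For the prices, let $\overline\Gamma_r$ be the conditional mean of $\Gamma_r$ given $\Theta$ and the history preceding $\lambda_r$. Let $\overline n_r$ be the integer that step 2 would assign to $\overline\Gamma_r$, and put
$$\xi_r=1+\eta_r|n_r-\overline n_r|.$$

**Lemma 4.** *The variables $Y_2=\prod_{r=1}^N(\xi_r/4)$ and $Y_3=2^Nw_I$ have expectation at most $1$.*

*Proof.* We have $\xi_r\le2+|\log(\Gamma_r/\overline\Gamma_r)|$. By Lemmas 1(a) and 2, its mean given $\Theta$ and the preceding history is at most $4$. These data determine $\xi_1,\dots,\xi_{r-1}$ and whether $N\ge r$. Successive conditioning gives $\mathbb EY_2\le1$.

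For $Y_3$, fix $x$ and put
$$R(v)=\frac{w_v}2+\sum_{v':\,\varphi_{v'}(x)>\varphi_v(x)}w_{v'}.$$
If $S$ is an initial segment of the ranking by decreasing value and has weight $\rho$, then $\sum_{v\in S}w_vR(v)=\rho^2/2$. The set $S_r$ is such a segment, and its weight is at most $R(V_{r-1})$. So the mean of $R(V_r)$ given the earlier orders is at most $R(V_{r-1})/2$. Likewise $\mathbb ER(V_0)=1/2$. As $N$ is bounded, $\mathbb E[2^NR(V_N)]\le1/2$. Since $R(V_N)=w_I/2$, the claim follows. ∎

### 4.3 The distribution of the transcript

A *linear decision tree* is a finite binary tree whose internal nodes test whether an affine function of $x$ is positive.

**Proposition 2.** *The orders can be fixed so that*
$$H(T)\le49H(I)+3H(\alpha)$$
*and the following holds for every $0<\delta<1/3$. There is a set $\mathcal T_\delta$ of at most $m^{49}K^3\delta^{-100}$ transcripts with $P(T\in\mathcal T_\delta)\ge1-3\delta$. There is also a linear decision tree with leaf set $\mathcal T_\delta$ that sends every input with transcript $t\in\mathcal T_\delta$ to the leaf $t$. The sets $\mathcal T_\delta$ grow as $\delta$ decreases.*

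*Proof.* We first build a code. For given orders, assign to each pair $(\theta,t)$ of positive probability the weight
$$Q(\theta,t)=u_1(\theta)\prod_{r=1}^N\frac{\eta_r}{3\xi_r^2}\,\eta_{r+1},$$
with all quantities evaluated at $\Theta=\theta$ and $T=t$. Given the preceding data, the factor $\eta_r/(3\xi_r^2)$ sums over $n_r\in\mathbb Z$ to at most $(\eta_r+2)/3\le1$. The factor $\eta_{r+1}$ sums over $V_r$ to at most $1$. The sequence ends exactly when the leader is the index named in $\theta$. Hence $Q(t)=\sum_\theta Q(\theta,t)$ satisfies $\sum_tQ(t)\le1$.

Next we bound $Q(T)$ from below. The update rule gives $u_{r+1}(\Theta)\ge u_r(\Theta)s_r/(2\eta_{r+1})$. Since $u_{N+1}(\Theta)\le1$, $\eta_1=1$ and $\eta_{N+1}\le1$,
$$\prod_{r=1}^N\eta_r\ \ge\ \prod_{r=1}^N\eta_{r+1}\ \ge\ w_I\alpha_\kappa2^{-N}\prod_{r=1}^Ns_r.$$
Substituting $\prod_rs_r=(w_I13^{-N}/Y_1)^4$ and $\prod_r\xi_r=4^NY_2$, we obtain
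$$Q(T)\ge w_I^{11}\alpha_\kappa^3\,(192\cdot13^8)^{-N}\,Y_1^{-8}Y_2^{-2}.$$
Now $192\cdot13^8<2^{38}$ and $2^N=Y_3/w_I$. The weighted arithmetic–geometric mean inequality gives
$$Q(T)\ge w_I^{49}\alpha_\kappa^3\,Y^{-48},\qquad Y=\frac{8Y_1+2Y_2+38Y_3}{48}. \tag{6}$$

By Lemmas 3 and 4, $\mathbb EY\le1$. Fix orders for which the conditional mean of $Y$ is at most $1$. This does not change the law of $(x,\kappa)$. Gibbs' and Jensen's inequalities then give
$$H(T)\le\mathbb E\log\frac1{Q(T)}\le49H(I)+3H(\alpha).$$

Let $\mathcal T_\delta=\{t:Q(t)\ge\delta^{100}m^{-49}K^{-3}\}$. The size bound follows from $\sum_tQ(t)\le1$. Each of the events $w_I<\delta/m$, $\alpha_\kappa<\delta/K$ and $Y>1/\delta$ has probability at most $\delta$. Outside them, (6) gives $T\in\mathcal T_\delta$.

To build the tree, take any finite set of at least two transcripts, and let $r$ be the first round in which they do not all agree. They share $V_{r-1}$ and the grid spacing $\eta_r$. Give price $0$ to a transcript that has already ended. Let $\lambda$ be the largest price in round $r$, and let $v$ be the $\prec_r$-first leader among the transcripts with that price. Consider the test
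$$\varphi_v(x)-\varphi_{V_{r-1}}(x)>\lambda.$$
For an input whose transcript is in our set, there are three cases.

- If $(\lambda_r,V_r)=(\lambda,v)$, the test succeeds.
- If $\lambda_r=\lambda$ and $V_r\ne v$, it fails, because $v\prec_rV_r$ forces $v\notin S_r$.
- If $\lambda_r<\lambda$, it fails, because $\Gamma_r\le\lambda$.

So the test divides the set into two nonempty parts without splitting the inputs of any of its transcripts. Recursion gives the tree. ∎

Proposition 2 assumes nothing about the separation of the pieces or the conditioning of the covariances. For example, every $m$-class linear classifier, and every Euclidean nearest-neighbor rule with $m$ sites, agrees with probability $1-3\delta$ with a linear decision tree that has polynomially many leaves. The bound is independent of the dimension.

## 5 Exact Networks with Concentrated Patterns

The usual conversion of a tree into a network evaluates every test [17], which would put the answers to all the tests into the pattern. We instead silence the tests that lie off the path taken. We also append neurons that correct the tree's errors and are inactive whenever it is right.

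**Proposition 3.** *Let $f=g-h$ with $g,h$ convex and piecewise affine. Let $m$ be the number of pieces of $g+h$, and let $0<\varepsilon<1$. There is a ReLU network, with a number of neurons polynomial in $d$, $m$, $K$ and $1/\varepsilon$, that equals $f$ on $\mathbb R^d$ and satisfies*
$$H(\zeta)\le49H(A_g,A_h)+3H(\alpha)+\varepsilon.$$
*Moreover, some set of at most $m^{49}K^3(4/\varepsilon)^{100}$ patterns has probability at least $1-\varepsilon$.*

*Proof.* Put $\varphi=g+h$. If a sum of two convex functions is affine on a convex set, then both summands are affine there. So $g$ and $h$ agree with affine functions $g_i$ and $h_i$ on the $i$th cell of $\varphi$. It follows that $g=\max_ig_i$, $h=\max_ih_i$ and $H(I)=H(A_g,A_h)$.

Take the tree of Proposition 2, with $\delta\le\min(\varepsilon/4,1/6)$ to be chosen. Let $J$ be its number of leaves, and let $i(t)$ be the final leader of the leaf $t$.

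*The tree.* Each test $a_\nu(x)>0$ has a nonconstant affine function $a_\nu$. Choose a compact set $\Omega$ that avoids the test hyperplanes and has $\beta=P(x\notin\Omega)$ as small as we wish. Rescale the tests so that $|a_\nu|\ge1$ on $\Omega$. Choose $B$ larger than all of $|a_\nu|$, $2|g_i|$ and $2|h_i|$ on $\Omega$.

Let $\nu+$ and $\nu-$ be the children of $\nu$ for success and failure. Define penalties by
$$e_{\rm root}=0,\qquad e_{\nu\pm}=e_\nu+\mathrm{relu}(\mp a_\nu-Be_\nu).$$
They are nonnegative everywhere. For $x\in\Omega$, induction down the tree shows that $e_\nu=0$ on the path of $x$ and $e_\nu\ge1$ off it. Both neurons at a node off the path are inactive. On $\Omega$, all these bits are therefore determined by the leaf reached.

*The output.* Compute a running maximum of the following list, in the order shown:
$$g_1,\qquad\big(g_{i(t)}-Be_t\big)_{t\in\mathcal T_\delta},\qquad g_2,\dots,g_m.$$
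The result is $g$ everywhere, because the penalties are nonnegative.

On $\Omega$, the entry of every leaf other than the one reached is below $g_1$, so its neuron is inactive. This leaves at most $m$ bits undetermined by the leaf. Suppose in addition that $T=t\in\mathcal T_\delta$. Then the entry of $t$ equals $g(x)$, so the last $m-1$ neurons are inactive. Almost surely, the neuron of $t$ is active exactly when $g_{i(t)}$ and $g_1$ are different affine functions. In this case $T$ determines every bit. Compute $h$ in the same way and subtract.

*The layers.* To remove skip connections, carry a value $y$ through a layer as
$$y=\mathrm{relu}(y+B')-\mathrm{relu}(-y-B')-B',$$
where $B'>|y|$ on $\Omega$. These bits are constant on $\Omega$. The total number of neurons is $n=O\big((J+m)(J+m+d)\big)$, and it does not depend on $\Omega$.

*The entropy.* Let $E$ record which of three cases occurs.

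1. $x\in\Omega$ and $T\in\mathcal T_\delta$. Here $T$ determines $\zeta$ almost surely.
2. $x\in\Omega$ and $T\notin\mathcal T_\delta$. This has probability at most $3\delta$, and $\zeta$ takes at most $J4^m$ values.
3. $x\notin\Omega$. This has probability $\beta$, and $\zeta$ takes at most $2^n$ values.

Consequently
$$H(\zeta)\le H(T)+H(E)+3\delta\log(J4^m)+\beta n\log2.$$
Since $J\le m^{49}K^3\delta^{-100}$, the terms after $H(T)$ total $O(mK\sqrt\delta)$ once $\beta$ is small enough. Take $\delta=c\,(\varepsilon/(mK))^2$ with a sufficiently small absolute constant $c$. Proposition 2 then gives the entropy bound, and $J$ and $n$ are polynomial.

Finally, take $\beta\le\varepsilon/4$. With probability at least $1-\varepsilon$ we have $x\in\Omega$ and $T\in\mathcal T_{\varepsilon/4}\subseteq\mathcal T_\delta$. On this event the pattern is a function of $T$, which proves the last claim. ∎

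**Proposition 4.** *For every piecewise affine $f$ and every input density of the form (1),*
$$D(f)\le H_{\rm act}(f)\le49\,D(f)+3H(\alpha).$$
*In particular, if $f$ is convex and the input has a Gaussian density, then*
$$H(A_f)\le H_{\rm act}(f)\le49\,H(A_f).$$

*Proof.* Let $\varepsilon\to0$ in Proposition 3, take the infimum over decompositions, and apply Proposition 1. ∎

## 6 Examples

Three examples rule out natural strengthenings of Proposition 4. In each, the input is standard Gaussian.

### 6.1 Convexity is needed

Let $m$ be odd and let $f$ be the median of $m$ coordinates, a function also studied in [6]. Then $H(A_f)=\log m$. We claim that every pattern of every network computing $f$ has probability at most $2^{1-m}$.

On the interior of an activation region, $f$ equals one coordinate $x_i$. That interior cannot meet a hyperplane $x_j=x_i$ with $j\ne i$. Indeed, crossing such a hyperplane at a point with no other ties changes the number of coordinates above $x_i$, and this number must remain $(m-1)/2$. The region therefore fixes both $i$ and the set of larger coordinates. Its probability is at most
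$$\left[m\binom{m-1}{(m-1)/2}\right]^{-1}\le2^{1-m}.$$
Thus $H_{\rm act}(f)\ge(m-1)\log2$, and $D(f)$ cannot be replaced by $H(A_f)$ in general.

### 6.2 The exact support can be exponential

Every network computing $\max(x_1,\dots,x_m)$ has at least $2^{m-1}$ patterns of positive probability. This is the classical leaf-counting bound; see [18] for an extension to algebraic tests.

Reading the neurons in layer order gives a linear decision tree. Delete the tests that do not split the current cell into two sets with interior. A leaf at depth $j$ then contains an affine subspace of dimension at least $m-j$. It also lies in a cone $\{x:x_i\ge x_v\text{ for all }v\}$, which contains no affine plane. Every leaf therefore has depth at least $m-1$, which gives the claim. So the polynomial bound in Proposition 3 requires discarding some probability.

### 6.3 The factor cannot be one

Let $f=\max(x_1,x_2,x_3)$, and suppose a sequence of networks had $H(\zeta)\to\log3$. Then each of the three wedges of $f$ would contain an activation region whose probability tends to $1/3$.

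Consider the first neuron on which these three patterns do not all agree. Its preactivation is the same affine function on all three regions, so a hyperplane separates one region from the other two. Passing to a subsequential limit gives a half-space that equals the union of two wedges up to a null set. This is impossible, since that union is a cone of probability $2/3$. Hence $H_{\rm act}(f)>D(f)=\log3$.

## 7 Conclusion

Under a Gaussian input, the unavoidable entropy of the activation pattern is, within a universal factor, the entropy of the best difference-of-convex decomposition. For convex functions, the pattern distribution of a suitable network is therefore comparable in entropy to the distribution over affine functions studied in [1]. For the median, no network has this property.

Our construction proves existence and depends on the input distribution. Its depth is polynomial, its weights are not bounded, and its constants are not optimized. We do not know whether the factor tends to one as $D(f)$ grows, or whether networks of bounded depth can achieve a constant factor.

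## Appendix: Extension to Other Units and Vector Outputs

Consider a network in which each unit takes the maximum of finitely many affine combinations of the inputs and earlier units. This covers leaky ReLU, maxout and max-pooling. Let $\omega$ list the maximizing argument of each unit, with ties broken by a fixed order. The proof of Proposition 1 applies, using the identity
$$\max_j(g_j-h_j)=\max_j\Big(g_j+\sum_{i\ne j}h_i\Big)-\sum_ih_i,$$
and gives $D(f)\le H(\omega)$. Conversely, two maxout units realize any decomposition $f=g-h$. So $D(f)$ is exactly the infimum of $H(\omega)$ over such networks. By Proposition 3, each of them has an equivalent ReLU network with
$$H(\zeta)\le49H(\omega)+3H(\alpha)+\varepsilon.$$

For outputs in $\mathbb R^{d'}$, define $D(f)$ using maps $g$ and $h$ that are convex in each coordinate. Proposition 1 holds with the same proof. In Proposition 3, let $\varphi$ be the sum of all coordinates of $g$ and $h$, let $m$ count its pieces, and attach $2d'$ running maxima to the same tree. The factor $4^m$ becomes $4^{md'}$, so the size is also polynomial in $d'$. The bounds on the entropy and on the number of likely patterns are unchanged.
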